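# Which Orders Can Replace the Cyclic One? Weak Convergence of the Split Common Fixed Point Algorithm for Demiclosed Cutters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all orders in which finitely many demiclosed cutters with a common fixed point, on an infinite-dimensional Hilbert space, can be applied (each infinitely often) so that the iterates always converge weakly. The criterion is purely combinatorial. It is also necessary and sufficient for the split common fixed point algorithm with such operators, and for subgradient projections of Lipschitz convex functions. For three or more operators the set of these orders is complete coanalytic, so no Borel condition describes it. For metric projections we prove sufficiency only.

## 1 Introduction

Given operators $U_1,\dots,U_p$ on a real Hilbert space $\mathcal H$, the common fixed point problem asks for a point

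$$x^*\in\bigcap_{i=1}^p \operatorname{Fix}(U_i).\tag{1.1}$$

Censor and Segal [11] added constraints in a second Hilbert space $\mathcal K$. Their split common fixed point problem (SCFP) asks for

$$x^*\in\bigcap_{i=1}^p \operatorname{Fix}(U_i)\quad\text{with}\quad Ax^*\in\bigcap_{i=1}^p \operatorname{Fix}(T_i),\tag{1.2}$$

where $A:\mathcal H\to\mathcal K$ is bounded and linear and the $T_i$ act on $\mathcal K$. Families of unequal size can be padded with identities. When all the operators are metric projections, (1.2) is the multiple-sets split feasibility problem (MSSFP) [8].

For (1.2), Xu [16] studied the iteration

$$x_{n+1}=U_{c_n}\big[x_n+\gamma A^*(T_{c_n}-I)Ax_n\big],\qquad 0<\gamma<2/\|A\|^2,\tag{1.3}$$

with $c_n$ running cyclically through $1,\dots,p$. He proved weak convergence to a solution, provided that one exists and that all the operators are demiclosed cutters. With $T_i=I$, (1.3) becomes

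$$x_{n+1}=U_{c_n}x_n.\tag{1.4}$$

Call $c=(c_n)_{n\ge0}$ a *control* if it takes each of the values $1,\dots,p$ infinitely often. For which controls does Xu's theorem remain true?

Questions of this kind have a long history. Bregman [6] proved weak convergence of cyclic projections onto convex sets, and Browder [7] allowed every index to recur with bounded gaps. Bounded gaps also suffice for cutters [3]; see [2] for a survey and [10] for recent adaptive controls. Tseng [15] let the gaps grow slowly and obtained, for firmly nonexpansive mappings, a conclusion weaker than weak convergence. Every control works for projections onto subspaces (Amemiya and Ando [1]) and for projections onto three intersecting convex sets (Dye and Reich [12]). All of these are sufficient conditions.

We give a necessary and sufficient one. The obstruction is a pattern that we call a *relay* (Definition 2.3). In a relay, the indices of some subfamily take turns at being used many times, and no two consecutive turns involve the whole subfamily. We prove the following.

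- If $c$ has no relay, then (1.3) converges weakly for every consistent SCFP with demiclosed cutters.
- If $c$ has a relay and $\dim\mathcal H=\infty$, then weak convergence fails for some consistent problem. This happens already for (1.4) with subgradient projections of Lipschitz convex functions.
- For $p\ge3$, the controls without a relay form a non-Borel set. Hence no countable combination of gap bounds, density conditions and series tests can be exact.

For example, the control $123\,112233\,111222333\cdots$ can fail. It always succeeds once a single sweep $123$ is inserted after each round.

Our convergence proof compares the norms of weak cluster points, an idea used for projections by Borodin and Kopecká [5]. The counterexamples use slow rotation in the spirit of Hundal [13], and a Gaussian curve as in Bauschke and Tung [4].

Section 2 contains the definitions and three elementary lemmas. Section 3 proves the criterion for (1.4), transfers it to the SCFP, examines the resulting class of controls, and ends with the MSSFP.

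## 2 Preliminaries

We use the following notation.

- $\to$ and $\rightharpoonup$ denote norm and weak convergence.
- $\Omega$ is the solution set of (1.2).
- Indices are called *letters*. A *factor* of a word is a block of consecutive letters, a *run* is a maximal factor of equal letters, and $i^K$ is the letter $i$ repeated $K$ times.
- $c^J$ is the word obtained from $c$ by deleting all letters outside $J$.
- A word is *$J$-full* if it contains every letter of $J$.

**Definition 2.1.** An operator $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is a *cutter* if $\langle z-Tx,x-Tx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}(T)$. We call it *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

The fixed point set of a cutter is closed and convex [3]. Expanding the definition gives, for $z\in\operatorname{Fix}(T)$,

$$\|x-Tx\|^2\le\langle x-z,x-Tx\rangle,\qquad \|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2.\tag{2.1}$$

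Metric projections are demiclosed cutters. Next, let $f$ be convex and Lipschitz with $\{f\le0\}\ne\emptyset$, and choose $g(x)\in\partial f(x)$. The *subgradient projection* [9] is

$$G_fx=x-\frac{f(x)}{\|g(x)\|^2}\,g(x)\ \text{ if } f(x)>0,\qquad G_fx=x\ \text{ otherwise}.$$

By the subgradient inequality it is a cutter with fixed point set $\{f\le0\}$. It is demiclosed because $f(x)\le \operatorname{Lip}(f)\|x-G_fx\|$ and $f$ is weakly lower semicontinuous.

**Lemma 2.2** ([16, Lemma 2.5]). *Let $C$ be closed and convex, and suppose $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in C$. If $x_n\rightharpoonup x^*\in C$, then $P_Cx_n\to x^*$.*

**Definition 2.3.** Let $\emptyset\neq J\subseteq\{1,\dots,p\}$. A sequence $(a_t)_{t\ge1}$ in $J$, taking each value in $J$ infinitely often, is a *relay* of $c$ with alphabet $J$ if for every $K\ge2$ the word $c^J$ has a factor $W_1W_2\cdots W_K$ such that

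(a) $W_t$ contains the letter $a_t$ at least $K$ times, for $1\le t\le K$;

(b) $W_tW_{t+1}$ is not $J$-full, for $1\le t<K$.

Necessarily $|J|\ge3$, since otherwise $\{a_t,a_{t+1}\}=J$ for some $t$.

**Lemma 2.4.** *Let $(a_t)$ be a sequence in a finite set $J$ taking each value infinitely often, and let $N\geq1$. Starting at any position, one can put weights $\lambda_t\in(0,1/N]$ of total $1$ on a finite block of consecutive positions so that the following holds. Whenever $\sum_{i\in J}g_i=0$ and $\|g_i\|\le\Gamma$, the sum $\sum\lambda_tg_{a_t}$ over the block is zero, and its initial partial sums have norm at most $\Gamma/N$.*

*Proof.* Take $N$ consecutive $J$-full factors. Within each, distribute the weight $1/(N|J|)$ equally among the occurrences of each letter. Every factor has weight $1/N$ and contributes zero to the sum. □

We call these *$N$-balanced weights*.

**Lemma 2.5.** *Put $\psi(t)=\exp(-(t/12)^{3/2})$ for $t\ge0$. There are curves $\varphi,\xi$, defined on $\mathbb R$ with values in separable Hilbert spaces, such that*

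$$\langle\varphi(s),\varphi(t)\rangle=e^{-(s-t)^2},\qquad\langle\xi(s),\xi(t)\rangle=\psi(|s-t|),$$

*and $\varphi(s)\rightharpoonup0$ as $s\to\infty$. They satisfy $\|\varphi(s)-\varphi(t)\|\le2|s-t|$ and $\|\xi(s)-\xi(t)\|^2\le|s-t|^{3/2}$. There is $\delta>0$ with $-\psi''(t)\ge\delta/\sqrt t$ on $(0,3]$.*

*Proof.* Take $\varphi(s)=(4/\pi)^{1/4}e^{-2(\cdot-s)^2}\in L^2(\mathbb R)$. The function $\psi(|\cdot|)$ is the characteristic function of a symmetric $3/2$-stable law $\nu$. Take $\xi(s)=(\cos(s\,\cdot),\sin(s\,\cdot))\in L^2(\nu;\mathbb R^2)$. The distance bounds follow from $1-e^{-u}\le u$. Finally,

$$-\psi''(t)=\tfrac34\,12^{-3/2}\,t^{-1/2}\big(1-3(t/12)^{3/2}\big)\psi(t),$$

and $(t/12)^{3/2}\le1/8$ for $t\le3$. □

## 3 Main results

We begin with the convergence half, which can be stated for sequences.

**Lemma 3.1.** *Let $F_1,\dots,F_p\subseteq\mathcal H$ be closed sets with a common point, and let $c$ be a control without a relay. Suppose that*

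*(A) $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in F_{c_n}$;*

*(B) $x_{n+1}-x_n\to0$;*

*(C) for each $i$, every weak cluster point of the subsequence $(x_n)_{c_n=i}$ lies in $F_i$.*

*Then $(x_n)$ converges weakly to a point of $\bigcap_iF_i$.*

*Proof.* Translate so that $0\in\bigcap_iF_i$. Then $\|x_n\|$ is nonincreasing. The sequence lies in a closed ball $X$ of a separable closed subspace, and $X$ is compact and metrizable in the weak topology. By (C), it suffices to show that there is only one weak cluster point. Write $F_M=\bigcap_{i\in M}F_i$, with $F_\emptyset=\mathcal H$.

*Step 1: limits along an ultrafilter.* Fix a free ultrafilter on $\mathbb N$. A *moment* is a sequence $\tau=(\tau^k)$ of nonnegative integers tending to infinity along it. Statements about moments are understood to hold for all $k$ in some member of the ultrafilter; in particular, moments are totally ordered. Let $w(\tau)$ be the weak ultralimit of $x_{\tau^k}$.

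For $\sigma\le\tau$, the interval $[\sigma,\tau)$ stands for the words $c_{\sigma^k}\cdots c_{\tau^k-1}$. A count depending on $k$ is called *finite* or *infinite* according to its ultralimit. A letter is *heavy* in an interval if its number of occurrences there is infinite. We have three facts.

1. If $\tau-\sigma$ is finite, then $w(\sigma)=w(\tau)$.
2. If $c_\tau=i$, then $w(\tau)\in F_i$.
3. If $z\in F_i$ for every letter $i$ heavy in $[\sigma,\tau)$, then $\langle w(\tau)-w(\sigma),z\rangle\ge0$.

Facts 1 and 2 follow from (B) and (C). For Fact 3, condition (A) gives

$$2\langle x_{n+1}-x_n,z\rangle\ge\|x_{n+1}\|^2-\|x_n\|^2$$

at every step with a heavy letter. These right-hand sides sum to at least $\|x_{\tau^k}\|^2-\|x_{\sigma^k}\|^2$, which tends to zero. The remaining steps are finite in number and contribute nothing in the limit, by (B).

Write $u\preceq v$ if $u=v$ or $\|u\|<\|v\|$. This is a partial order, and

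$$\langle v-u,u\rangle\ge0\ \Longrightarrow\ \|v-u\|^2\le\|v\|^2-\|u\|^2\ \Longrightarrow\ u\preceq v.\tag{3.1}$$

Call $[\sigma,\tau]$ *monotone* if $w(s)\preceq w(t)$ whenever $\sigma\le s\le t\le\tau$. The union of two monotone intervals with a common endpoint is monotone. Any two weak cluster points occur, in either order, as $w(\sigma),w(\tau)$ with $\sigma\le\tau$. So it is enough to prove that every interval is monotone.

*Step 2: a minimal counterexample.* Suppose otherwise. Choose $\sigma\le\tau$ with $w(\sigma)\not\preceq w(\tau)$ such that the set $J$ of letters occurring in $[\sigma,\tau)$ is as small as possible. Then $J\neq\emptyset$, and every subinterval that is not $J$-full is monotone.

Put $s_0=\sigma$, and let $s_{j+1}$ be the least moment for which $[s_j,s_{j+1})$ is $J$-full. We claim that $s_j\le\tau$ and that $[\sigma,s_j]$ is monotone. Assume this for $j$. Then $[s_j,\tau)$ is $J$-full, since otherwise $[\sigma,\tau]$ would be monotone. Hence $s_{j+1}\le\tau$. As $[s_j,s_{j+1}-1)$ is not $J$-full, Fact 1 shows that $[s_j,s_{j+1}]$ is monotone. This proves the claim.

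Let $S=\bigcup_j[\sigma,s_j]$. Let $M\subseteq J$ be the set of letters that are heavy in infinitely many of the intervals $[s_j,s_{j+1})$. Choose $j_0$ so that no other letter is heavy in these intervals for $j\ge j_0$.

*Step 3: the limits eventually avoid $F_M$.* Suppose that for infinitely many $j\ge j_0$ there is $t_j\in[s_j,s_{j+1}]$ with $w(t_j)\in F_M$. The function $\|w\|$ is nondecreasing on $S$; let $R$ be its supremum there. Fact 3 and (3.1) give

$$\|w(t)-w(t_j)\|^2\le R^2-\|w(t_j)\|^2\qquad(t\in S,\ t\ge t_j).$$

The right-hand side tends to zero. Thus $w(t)$ converges in norm to some $z$ as $t$ increases through $S$. By Fact 2 and closedness, $z\in F_J$.

Fact 3 now gives $\langle w(\tau)-w(s_j),z\rangle\ge0$. Letting $j\to\infty$ and using (3.1), we get $z\preceq w(\tau)$. Also $w(\sigma)\preceq z$, because either $w$ is constant on $S$ or $\|w(\sigma)\|<R=\|z\|$. This contradicts the choice of $\sigma,\tau$.

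After increasing $j_0$, we therefore have

$$w(t)\notin F_M\quad\text{for all } t\in S':=\{t\in S:t\ge s_{j_0}\}.\tag{3.2}$$

In particular $M\ne\emptyset$. From now on "full" means $M$-full. By (3.2) and Facts 1 and 2, every full interval in $S'$ has infinite length.

Moreover, each $[s_{j_0},s_j)$ contains only a finite number of disjoint full factors. Suppose that this number were infinite. In each factor mark one occurrence of every letter of $M$; the corresponding iterates form a point of $X^M$. By total boundedness we can choose, for each $k$, two of these points whose distance in a fixed weak metric has ultralimit zero. This gives moments $n_i,n_i'$ for $i\in M$ with

$$c_{n_i}=i,\qquad w(n_i)=w(n_i'),\qquad n_i<n_l'\quad(i,l\in M).$$

Monotonicity gives $w(n_i)\preceq w(n_l')=w(n_l)$ for all $i,l$. So all $w(n_i)$ coincide and lie in $F_M$, contrary to (3.2).

*Step 4: extracting a relay.* Put $g_0=s_{j_0}$, and let $g_{r+1}$ be the largest moment for which $[g_r,g_{r+1})$ is not full. All $g_r$ lie in $S'$, since each $[s_j,s_{j+1})$ is full. By Step 3, the differences $g_{r+1}-g_r$ are infinite. The intervals $[g_{2r},g_{2r+2})$ are disjoint and full, so $g_r$ eventually passes every $s_j$.

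For $r\ge1$, take the largest integer

$$\ell_r\le\tfrac13\min(g_r-g_{r-1},\,g_{r+1}-g_r)$$

for which $[g_r-\ell_r,g_r+\ell_r)$ is not full. It is infinite by Step 3. Cutting at

$$g_1,\quad g_1+\ell_1,\quad g_2-\ell_2,\quad g_2,\quad g_2+\ell_2,\quad g_3-\ell_3,\quad\dots$$

produces consecutive intervals $I_1,I_2,\dots$ of infinite length. No union of two neighbours is full.

Each $I_t$ has a heavy letter, and all its heavy letters lie in $M$. Each letter of $M$ is heavy in infinitely many $I_t$, because every late $[s_j,s_{j+1})$ is covered by finitely many of them. We can therefore choose $a_t$ heavy in $I_t$ so that every letter of $M$ is chosen infinitely often.

Given $K$, the words $I_1,\dots,I_K$ for a suitable $k$, with the letters outside $M$ deleted, satisfy Definition 2.3. Thus $c$ has a relay, a contradiction. □

The converse takes three lemmas. The first constructs a polygon that leaves the origin and returns to it weakly. Its $t$-th edge will be traversed by the operator $a_t$, and the operator $b_s$ will be absent near its $s$-th vertex.

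**Lemma 3.2.** *Let $J$ be a finite set with $|J|\ge2$. Let $(a_t)_{t\ge1}$ and $(b_t)_{t\ge1}$ be sequences in $J$, with $(a_t)$ taking each value infinitely often. In a separable Hilbert space there exist*

- *vectors $z_t$ $(t\ge0)$ with $z_0=0$, $z_1\ne0$, $\|z_t\|\le2/3$ and $z_t\rightharpoonup0$,*
- *integers $2\le t_1<t_2<\cdots$,*
- *vectors $g_{k,i}$ $(k\ge1,\ i\in J)$ with $\sum_ig_{k,i}=0$ and $|\langle g_{k,i},z_s\rangle|\le3|J|$ for all $s$,*

*such that*

$$z_t-z_{t-1}\in D(a_t,t),\qquad z_{t_{k+1}}-2z_{t_k}+g_{k,i}\in D(i,t_{k+1}).\tag{3.3}$$

*Here $D(i,t)$ is the set of vectors $d$ with $\langle d,z_s\rangle\ge0$ whenever $b_s\ne i$, and $\langle d,z_s\rangle>0$ whenever $s\ge t$.*

*Proof.* For $r\ge0$ put

$$h_r=\sum_{j=1}^r\frac1j,\qquad\rho_r=\frac12\exp\Big(-2\sum_{j>r}\frac1{j^2}\Big),\qquad v_r=\rho_r\varphi(h_r),\qquad\Delta_r=v_r-v_{r-1},$$

with $v_{-1}=0$. Then $\|v_r\|\le1/2$ and $v_r\rightharpoonup0$. Clearly $\langle\Delta_r,v_j\rangle>0$ for $j\ge r$. For $r\ge1$ we also have $\langle\Delta_r,v_{r-1}\rangle=\rho_{r-1}^2(e^{1/r^2}-1)>0$. Hence

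$$\kappa_q:=\min\{\langle\Delta_r,v_j\rangle:0\le r\le q,\ j\in\{q-1,q\}\}>0\qquad(q\ge1).$$

Since $\kappa_q\le\langle v_0,v_q\rangle$, we have $\kappa_q\le1/4$ and $\kappa_q\to0$.

Adjoin orthonormal vectors $e_{q,i}$ $(q\ge1,\ i\in J)$, orthogonal to all $v_r$, and put

$$\omega_{q,i}=\sum_{j\in J}e_{q,j}-|J|\,e_{q,i}.$$

Then $\sum_i\omega_{q,i}=0$, and $\langle\omega_{q,i},e_{q,b}\rangle$ equals $1$ for $b\ne i$ and $1-|J|$ for $b=i$.

We proceed in stages. Stage $0$ consists of the edge $t=1$; set $n_0=1$, $\lambda_1=1$ and $G_{0,i}=0$. Write $\Lambda_q=\min_{t\le n_q}\lambda_t$. At stage $q\ge1$, define

$$G_{q,i}=3\sum_{1\le r<q}\frac{\omega_{r,i}}{\varepsilon_r},\qquad\Gamma_q=\max_i\|G_{q,i}\|.$$

Choose $N_q$ with $(\Gamma_q+\Gamma_q^2)/N_q\le\kappa_q\Lambda_{q-1}/10$. Put $N_q$-balanced weights $\lambda_t$ for $(a_t)$ on a block $n_{q-1}<t\le n_q$; these are the *edges of stage $q$*. Then set $\varepsilon_q=\kappa_q\Lambda_q/10$.

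The *vertices of stage $q$* have indices $n_{q-1}\le s<n_q$ and are given by

$$z_s=u_s+y_s+\varepsilon_qe_{q,b_s},$$

where

$$u_s=v_{q-1}+\sum_{n_{q-1}<t\le s}\lambda_t\Delta_q,\qquad y_s=\sum_{n_{q-1}<t\le s}\lambda_tG_{q,a_t}.$$

Here $u_s\in[v_{q-1},v_q]$, $\|y_s\|\le\Gamma_q/N_q$, and $y_s$ involves only the $e_{r,i}$ with $r<q$. It follows that $\|z_s\|\le2/3$, $z_s\rightharpoonup0$ and $z_1\neq0$.

For a vertex $s$ of stage $q$ we have

$$|\langle G_{r,i},z_s\rangle|\le\Gamma_q^2/N_q\le\kappa_q/10\qquad(r\le q).\tag{3.4}$$

For $r>q$ we have $\langle G_{r,i},z_s\rangle=3\langle\omega_{q,i},e_{q,b_s}\rangle+\langle G_{q,i},y_s\rangle$. Hence

$$\langle G_{r,i},z_s\rangle\ge2\qquad(r>q,\ i\ne b_s),\tag{3.5}$$

and $|\langle G_{r,i},z_s\rangle|\le3|J|$ in all cases.

By Lemma 2.4, an edge $t$ of stage $r$ satisfies

$$z_t-z_{t-1}=\lambda_t(\Delta_r+G_{r,a_t})+\mu_t,$$

where $\|\mu_t\|\le1$ and $\mu_t$ involves only the $e_{r,i}$ and $e_{r+1,i}$. Let $s$ be a vertex of stage $q$.

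If $q<r$ and $b_s\ne a_t$, then $\mu_t\perp z_s$, and (3.5) gives $\langle z_t-z_{t-1},z_s\rangle\ge\lambda_t(2-1)>0$.

Suppose $q\ge r$, which includes every $s\ge t$. Then $\langle\Delta_r,z_s\rangle\ge\kappa_q$ and $\varepsilon_q\le\kappa_q\lambda_t/10$. If $q=r$, then $\mu_t\perp y_s$; if $q>r$, then $\|y_s\|\le\kappa_q\lambda_t/10$. With (3.4) we get

$$\langle z_t-z_{t-1},z_s\rangle\ge\tfrac7{10}\kappa_q\lambda_t>0.$$

This proves the first part of (3.3).

Choose $1\le r_1<r_2<\cdots$ with $h_{r_{k+1}}-h_{r_k}\ge2$, and put $t_k=n_{r_k}$. Fix $k$, write $r=r_k$ and $r'=r_{k+1}$, and set $g_{k,i}=G_{r'+1,i}$. Then

$$E:=z_{t_{k+1}}-2z_{t_k}=v_{r'}-2v_r+\mu,$$

where $\mu$ is a combination of the $e_{q,i}$ and $\|\mu\|\le1$.

If $s<t_{k+1}$ and $b_s\ne i$, then (3.5) gives $\langle E+g_{k,i},z_s\rangle\ge2-4/3>0$.

If $s\ge t_{k+1}$, then $s$ has stage $q>r'$. For $j\ge r'$ we have $\langle v_{r'},v_j\rangle\ge e^4\langle v_r,v_j\rangle$. Since $v_r=\Delta_0+\dots+\Delta_r$, it follows that

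$$\langle v_{r'}-2v_r,u_s\rangle\ge\langle v_r,u_s\rangle\ge\kappa_q.$$

Also $|\langle\mu,z_s\rangle|\le\|y_s\|+\varepsilon_q\le\kappa_q/5$. By (3.4), $\langle E+g_{k,i},z_s\rangle>0$. □

A relay allows us to travel along longer and longer portions of this polygon.

**Lemma 3.3.** *Let $c$ be a control on the letters $J$ that has a relay with alphabet $J$. There is a constant $L$, depending only on $|J|$, with the following property. For every $\eta>0$ there are numbers $\lambda_n\in[0,1]$ with $\sum\lambda_n^{3/2}\le\eta$ and a sequence $(w_n)$ in a separable Hilbert space, not weakly convergent, such that*

*(i) $\|w_n\|\le2$, $\ \|w_{n+1}-w_n\|^2\le\lambda_n^{3/2}$ and $|\langle w_{n+1}-w_n,w_n\rangle|\le L\lambda_n$.*

*Moreover, for $l>n$ and $\ell=\sum_{n<j<l}\lambda_j$:*

*(ii) if $\ell\le1$ and $\lambda_n>0$, then $|\langle w_{n+1}-w_n,w_l-w_{n+1}\rangle|\le L\lambda_n\ell/\sqrt{\lambda_n+\ell}$;*

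*(iii) if $\ell>1$ and $c_l=c_n$, then $\langle w_{n+1}-w_n,w_l\rangle\ge0$.*

*Proof.* Let $(a_t)$ be the relay. For each $K$ in Definition 2.3, select a letter missing from each $W_tW_{t+1}$. A diagonal argument gives a single sequence $(b_t)$ with the following property.

> (R) For all $t^*$ and $N$, there are arbitrarily late factors $W_1\cdots W_{t^*}$ of $c$ in which $W_t$ contains $a_t$ at least $N$ times, omits $b_t$, and omits $b_{t-1}$ if $t\ge2$.

To make a factor start late, take $K$ large and shorten $W_1$ from the left.

Apply Lemma 3.2, and put $E_k=z_{t_{k+1}}-2z_{t_k}$ and $\Gamma_k=2+\max_i\|g_{k,i}\|$. By (3.3), the finitely many vectors

$$z_t-z_{t-1}\quad(t\le t_k),\qquad E_j+g_{j,i}\quad(j<k,\ i\in J)\tag{3.6}$$

have positive inner product with every point of the segment $[2z_{t_k},z_{t_{k+1}}]$. Choose integers $N_k\ge\Gamma_k^4$ so large that these inner products stay positive within distance $\Gamma_k/N_k$ of the segment, and that $\sum_k(t_k+1)/\sqrt{N_k}\le\eta$.

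For $k=1,2,\dots$ in turn, we assign weights $\lambda_n$ and directions $m_n$ to positions of $c$.

- *The $k$-th excursion.* Take a factor $W_1\cdots W_{t_k}$ from (R) with $N=N_k$, lying after all positions used so far. In $W_t$, give $N_k$ occurrences of $a_t$ the weight $1/N_k$ and the direction $z_t-z_{t-1}$.
- *The $k$-th return.* Immediately after this factor, put $N_k$-balanced weights for $c$, with directions $m_n=E_k+g_{k,c_n}$.

All other positions get weight and direction zero. Then $\sum\lambda_n^{3/2}\le\eta$. Define

$$w_0=z_{t_1},\qquad w_{n+1}=w_n+\lambda_nm_n.$$

During the $k$-th excursion, $w_n$ follows the polygon with vertices $z_{t_k}+z_t$, $0\le t\le t_k$. During the $k$-th return it goes from $2z_{t_k}$ to $z_{t_{k+1}}$, and it rests there until the next excursion. Both $0$ and $z_1$ are therefore weak cluster points.

Let $\zeta_n$ be the contribution of the vectors $g_{k,i}$ to $w_n$. It vanishes outside the returns. During the $k$-th return, $\|\zeta_n\|\le\Gamma_k/N_k$ and $w_n-\zeta_n\in[2z_{t_k},z_{t_{k+1}}]$. In particular $\|w_n\|\le2$.

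The other assertions are trivial if $\lambda_n=0$. So let $\lambda_n>0$, with $n$ in the $k$-th excursion or return. Then $\lambda_n\le1/N_k$, $\|m_n\|\le\Gamma_k\le N_k^{1/4}$, and $|\langle m_n,z_s\rangle|\le L_0:=3|J|+2$ for all $s$. Hence $\|\lambda_nm_n\|^2\le\lambda_n^{3/2}$ and $|\langle m_n,w_n\rangle|\le2L_0+1$. This gives (i) with $L=5L_0+3$.

If $\ell\le1$, the positions between $n$ and $l$ meet no return other than the $k$-th, because the next excursion has weight $t_{k+1}>1$. Thus $\|\zeta_l-\zeta_{n+1}\|\le\Gamma_k\min(\ell,2/N_k)$, and

$$|\langle m_n,w_l-w_{n+1}\rangle|\le3L_0\ell+\sqrt{N_k}\min(\ell,2/N_k)\le\frac{(5L_0+3)\,\ell}{\sqrt{\lambda_n+\ell}}.$$

For the first term we used $\lambda_n+\ell\le2$. For the second we used $\lambda_n+\ell\le2/N_k$ when $\ell\le1/N_k$, and $\lambda_n+\ell\le2\ell$ otherwise. This proves (ii).

Finally, let $\ell>1$ and $c_l=c_n=i$. Then $n$ and $l$ are not in the same return. The position $l$ lies in the $j$-th excursion, in the rest preceding it, or in the $j$-th return. Here $j\ge k$, and $j>k$ if $n$ is in a return. So $m_n\in D(i,t_j)$ by (3.3).

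- During the rest, $w_l=z_{t_j}$.
- In a block $W_t$ of the excursion, $w_l\in z_{t_j}+[z_{t-1},z_t]$. Since $i$ occurs in $W_t$, we have $i\ne b_t$, and either $i\ne b_{t-1}$ or $z_{t-1}=0$.
- During the return, the choice of $N_j$ applies, because $m_n$ belongs to the list (3.6) for $j$.

In each case $\langle m_n,w_l\rangle\ge0$, which proves (iii). □

Two further coordinates turn $(w_n)$ into a sequence of projections onto half-spaces.

**Lemma 3.4.** *Under the assumption of Lemma 3.3, there is a sequence $(x_n)$ in a separable Hilbert space, not weakly convergent, whose steps $d_n=x_{n+1}-x_n$ are nonzero and satisfy*

$$\langle d_n,x_{n+1}\rangle\le0,\qquad\langle d_n,x_l-x_{n+1}\rangle\ge0\quad\text{whenever } l>n \text{ and } c_l=c_n.\tag{3.7}$$

*Proof.* With $\delta$ from Lemma 2.5, put

$$L_1=2L+7,\qquad B^2=(L+2L_1^2)/\delta,\qquad C=1+L_1^2+B^2,$$

and apply Lemma 3.3 with $\eta=1/(3C^3)$. Let $\theta_n=\lambda_n+\eta2^{-n-1}$ and $\sigma_n=\sum_{j<n}\theta_j$. Then $\sum\theta_n^{3/2}\le3\eta=C^{-3}$, so $\sqrt{\theta_n}\le1/C$. Define $\alpha_n>0$ and $x_n$ by

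$$\alpha_n^2=(L+3)^2-\|w_n\|^2-C\sum_{j<n}\theta_j^{3/2},\qquad x_n=\big(w_n,\ \alpha_n\varphi(\sigma_n),\ B\xi(\sigma_n)\big).$$

We have $L+1\le\alpha_n\le L+3$. By (i), $|\alpha_{n+1}^2-\alpha_n^2|\le(2L+2)\theta_n$, so $|\alpha_{n+1}-\alpha_n|\le\theta_n$. The second coordinate of $d_n$ thus has norm at most $L_1\theta_n$, and

$$\|d_n\|^2\le C\theta_n^{3/2}=\|x_n\|^2-\|x_{n+1}\|^2.$$

This shows that $d_n\ne0$ and $\langle d_n,x_{n+1}\rangle\le0$.

Let $l>n$ with $c_l=c_n$. Write $\theta=\theta_n$ and $s=\sigma_l-\sigma_{n+1}$, so that $\ell\le s\le\ell+\eta$.

If $\ell>1$, then

$$\langle d_n,x_l\rangle=\langle w_{n+1}-w_n,w_l\rangle+\alpha_l\big(\alpha_{n+1}e^{-s^2}-\alpha_ne^{-(s+\theta)^2}\big)+B^2\big(\psi(s)-\psi(s+\theta)\big).$$

The first term is nonnegative by (iii). The second is nonnegative because $\alpha_n/\alpha_{n+1}\le1+\theta\le e^{2s\theta}$. The third is nonnegative because $\psi$ decreases. Hence $\langle d_n,x_l\rangle\ge0\ge\langle d_n,x_{n+1}\rangle$.

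If $\ell\le1$, then $s+\theta\le3$. Put

$$Q=\int_0^\theta\!\!\int_0^s\frac{du\,dv}{\sqrt{u+v}}.$$

Then $Q\ge\theta s/2$, and $Q\ge\lambda_n\ell/\sqrt{\lambda_n+\ell}$ if $\lambda_n>0$. So the first two coordinates contribute at least $-LQ$ and $-L_1^2\theta s\ge-2L_1^2Q$ to $\langle d_n,x_l-x_{n+1}\rangle$. The third contributes

$$B^2\big(\psi(s)+\psi(\theta)-\psi(s+\theta)-\psi(0)\big)=-B^2\int_0^\theta\!\!\int_0^s\psi''(u+v)\,du\,dv\ge B^2\delta Q.$$

The total is nonnegative by the choice of $B$. □

We can now settle the question for Problem (1.1).

**Theorem 3.5.** *Let $\mathcal H$ be infinite-dimensional and let $c$ be a control on $p$ letters. The following are equivalent.*

*(a) The control $c$ has no relay.*

*(b) For all demiclosed cutters $U_1,\dots,U_p$ on $\mathcal H$ with a common fixed point, and every $x_0$, the sequence (1.4) converges weakly to a common fixed point.*

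*(c) For all $1$-Lipschitz convex functions $f_1,\dots,f_p$ on $\mathcal H$ with $\bigcap_i\{f_i\le0\}\ne\emptyset$, and every $x_0$, the sequence (1.4) with $U_i=G_{f_i}$ converges weakly.*

*Proof.* (a) ⇒ (b). By (2.1), condition (A) of Lemma 3.1 holds with $F_i=\operatorname{Fix}(U_i)$, and $\sum\|x_{n+1}-x_n\|^2<\infty$. This gives (B), and demiclosedness gives (C).

(b) ⇒ (c). Each $G_{f_i}$ is a demiclosed cutter.

(c) ⇒ (a). Suppose $c$ has a relay with alphabet $J$. Take $f_i=0$ for $i\notin J$. The corresponding operators are identities, so we may replace $c$ by $c^J$. Embed the space of Lemma 3.4 isometrically in $\mathcal H$, and define the affine functions

$$\chi_n(x)=\frac{\langle d_n,x_{n+1}-x\rangle}{\|d_n\|}.$$

Then $\chi_n(x_n)=\|d_n\|>0$. By (3.7), $\chi_n(0)\le0$, and $\chi_n(x_l)\le0$ whenever $l>n$ and $c_l=c_n$.

Choose $\beta_n\in(0,1]$ successively so that $\beta_n\chi_n(x_l)\le\frac12\beta_l\chi_l(x_l)$ for all $l<n$. For $i\in J$ put

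$$f_i=\sup\{\beta_n\chi_n:c_n=i\}.$$

Each $f_i$ is convex and $1$-Lipschitz, and $f_i(0)\le0$.

If $c_n=i$, every other term of this supremum is at most $\frac12\beta_n\chi_n(x_n)$ at $x_n$. Since all the terms are $1$-Lipschitz, $f_i=\beta_n\chi_n$ near $x_n$. Its only subgradient at $x_n$ is $-\beta_nd_n/\|d_n\|$, and therefore $G_{f_i}x_n=x_n+d_n=x_{n+1}$. So $(x_n)$ is generated by (1.4), whatever subgradients are selected, and it does not converge weakly. □

The same criterion governs the SCFP.

**Theorem 3.6.** *Let $A:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator, let $0<\gamma<2/\|A\|^2$, and let $c$ be a control on $p$ letters.*

*(a) Suppose that $c$ has no relay, that all $U_i$ and $T_i$ are demiclosed cutters, and that $\Omega\ne\emptyset$. Then every sequence generated by (1.3) converges weakly to some $x^*\in\Omega$, and $P_\Omega x_n\to x^*$.*

*(b) Suppose that $c$ has a relay and that $\dim\mathcal H=\infty$. Then there are demiclosed cutters $U_i,T_i$ with $\Omega\ne\emptyset$, and a point $x_0$, for which (1.3) does not converge weakly.*

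*Proof.* (a) Put $F_i=\operatorname{Fix}(U_i)\cap A^{-1}(\operatorname{Fix}(T_i))$, $r_n=(I-T_{c_n})Ax_n$ and $y_n=x_n-\gamma A^*r_n$. For $z\in F_{c_n}$, (2.1) gives $\langle r_n,Ax_n-Az\rangle\ge\|r_n\|^2$, and then

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\gamma(2-\gamma\|A\|^2)\|r_n\|^2-\|x_{n+1}-y_n\|^2.$$

This gives (A) of Lemma 3.1. Summing with $z\in\Omega$ shows that $r_n\to0$ and $U_{c_n}y_n-y_n\to0$. Hence $y_n-x_n\to0$, and (B) follows.

Suppose $x_n\rightharpoonup x$ along a subsequence on which $c_n=i$. Along it, $Ax_n\rightharpoonup Ax$ and $y_n\rightharpoonup x$. Demiclosedness of $T_i$ and $U_i$ gives $x\in F_i$, which is (C). Now apply Lemmas 3.1 and 2.2.

(b) Take $T_i=I$ and use Theorem 3.5. □

The criterion is often easy to check, and it admits many controls with unbounded gaps.

**Corollary 3.7.** *A control $c$ has no relay in each of the following cases.*

*(i) $p\le2$.*

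*(ii) $p=3$ and the runs of $c$ have bounded length.*

*(iii) For every pair $i\ne j$, at least one of the two letters has runs of bounded length in $c^{\{i,j\}}$.*

*Proof.* (i) A relay needs three letters.

(ii) For large $K$, every $W_t$ contains at least two letters. By Definition 2.3(b), all the $W_t$ then contain the same two letters. This is impossible once $a_1,\dots,a_K$ take all three values.

(iii) Say that $i$ *forces* $j$ if the number of $j$'s in a factor of $c$ tends to infinity with the number of $i$'s. This relation is reflexive and transitive, and by assumption any two letters are comparable. So every $J$ contains a letter $i$ that forces all its letters. For large $K$, a block $W_t$ with $a_t=i$ would be $J$-full. □

Case (iii) contains all controls with bounded gaps, and hence the theorem of [16]. It also contains nested loops with arbitrary inner iteration counts, in which $j$ occurs between any two occurrences of $j+1$. Case (ii) contains the theorem of Dye and Reich on three projections, since repetitions of a projection can be deleted.

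On the other hand, no growth condition on the gaps can replace boundedness.

**Corollary 3.8.** *Let $p\ge3$ and let $g:\mathbb N\to\mathbb N$ tend to infinity. There is a control with a relay such that $c_n\cdots c_{n+g(n)}$ contains every letter for all large $n$.*

*Proof.* Insert the words $(1^K2^K3^K)^K$, $K\ge2$, into the cyclic control, with full sweeps between them. Place the $K$-th word so late that $g(n)\ge3K^2+2p$ from $p$ positions before it onwards. The gap condition holds, and $1,2,3,1,2,3,\dots$ is a relay. □

**Remark 3.9.** The sequence $1,2,3,1,2,3,\dots$ is also a relay of $123\,1^22^23^2\,1^32^33^3\cdots$. Now insert $123$ after each round. For $K\ge3$, a factor $W_1\cdots W_K$ as in Definition 2.3 cannot contain $123$, because any three consecutive letters lie in two neighbouring blocks. Its number of runs is therefore bounded, whereas that of $a_1\cdots a_K$ is not. So the modified control has no relay.

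Definition 2.3 quantifies over an infinite sequence $(a_t)$. The next theorem shows that this cannot be avoided. We give $\{1,\dots,p\}^{\mathbb N}$ the product topology. A *tree* is a set of finite sequences of natural numbers closed under taking initial segments. We use the classical fact that the trees with an infinite branch form a complete analytic, hence non-Borel, set [14, Theorem 27.1].

**Theorem 3.10.** *For $p\ge3$, the set of controls without a relay is complete coanalytic. In particular, it is not Borel.*

*Proof.* The controls form a $G_\delta$ set. The pairs $(c,a)$ such that $a$ is a relay of $c$ form a Borel set. So the set in question is coanalytic. It remains to map trees $\mathcal T$ continuously to controls $c_{\mathcal T}$ so that $\mathcal T$ has an infinite branch exactly when $c_{\mathcal T}$ has a relay.

Fix an injection $\#$ from finite sequences into the positive integers, and write $s|q$ for the first $q$ entries of $s$. For $s$ of length $m\ge1$ and $N\ge2$, put

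$$Z(n,N)=1^N\,2^N\,3^N\,\big(1^{2N}\,2\,1^{2N}\,3\big)^n,\qquad Y(s,N)=Z(\#(s|1),N)\cdots Z(\#(s|m),N).$$

Run through a fixed enumeration of the pairs $(s,N)$. For each pair write the *separator* $12\cdots p$, followed by $Y(s,N)$ if $s\in\mathcal T$. The result is a control $c_{\mathcal T}$ that depends continuously on $\mathcal T$.

Suppose $\mathcal T$ has an infinite branch. Split $Z(n,N)$ into the blocks $1^N,\ 2^N,\ 3^N$, followed by $n$ copies of the four blocks

$$1^N,\quad 1^N2,\quad 1^N,\quad 1^N3.$$

No two neighbouring blocks of $Y(s,N)$ contain all of $1,2,3$. Along the branch, the repeated letters of these blocks form a sequence independent of $N$. This sequence is a relay with alphabet $\{1,2,3\}$.

Conversely, let $(a_t)$ be a relay of $c_{\mathcal T}$ with alphabet $J$. No letter greater than $3$ lies in $J$, since three occurrences of such a letter enclose a whole separator. Thus $J=\{1,2,3\}$. Choose $1<t_1<t_2<\cdots$ with $a_{t_i}=2$ such that $(a_t)$ takes the value $3$ between $t_i$ and $t_{i+1}$.

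Fix $j$ and take a factor $W_1\cdots W_K$ with $K>t_{j+1}$. It does not contain $123$, so $W_2\cdots W_{K-1}$ lies in a single word $Y(s,N)$ with $s\in\mathcal T$. In this word, distinct runs of $2$'s are separated by both a $1$ and a $3$. For $i\le j+1$, the block $W_{t_i}$ contains at least two $2$'s and is not $J$-full. It therefore meets the run $2^N$ of some $Z(\#(s|q_i),N)$. The intervening $3$'s force $q_1<\dots<q_{j+1}$.

For $i\le j$, the $\#(s|q_i)$ copies of $1^{2N}2\,1^{2N}3$ that follow this run lie inside $W_{t_i}\cdots W_{t_{i+1}}$. Each copy is $J$-full, so it crosses a junction between blocks. Hence

$$\#(s|q_i)\le t_{i+1}-t_i .$$

Thus $\mathcal T$ has strictly increasing chains of every finite length whose $i$-th member lies in a fixed finite set. By König's lemma it has an infinite chain, and hence an infinite branch. □

We close with the MSSFP. Let $C_i\subseteq\mathcal H$ and $Q_i\subseteq\mathcal K$ be nonempty closed convex sets, let $0<\gamma<2/\|A\|^2$, and consider

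$$x_{n+1}=P_{C_{c_n}}\big[x_n+\gamma A^*(P_{Q_{c_n}}-I)Ax_n\big].\tag{3.8}$$

Theorem 3.6(a) gives the following.

**Corollary 3.11.** *If the MSSFP is consistent and the control $c$ has no relay, then (3.8) converges weakly to a solution.*

**Remark 3.12.** Our counterexamples are subgradient projections that depend on the control. They do not conflict with almost sure convergence theorems in which the operators are fixed before a random control is drawn. We do not claim that the absence of a relay is necessary within the class of metric projections, or of nonexpansive operators.
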